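# A Short Proof of Canonicity for Weighted CFLOBDDs, with the Zero-Weight Invariants Completed

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the canonicity theorem for the *Weighted Context-Free-Language Ordered BDDs* (WCFLOBDDs) of Sistla, Chaudhuri, and Reps. For a fixed variable ordering, each function from $\{0,1\}^{2^k}$ to a semi-field, commutative or not, has exactly one WCFLOBDD up to isomorphism. We read the three invariants about zero weights as equivalences, and permit the all-zero grouping. Some such completion is necessary, because the theorem fails on two variables under the literal wording. The proof attaches functions to the exits of a grouping and shows, by one induction on levels, that evaluation is a bijection. It gives existence and uniqueness together, and does not use decision trees.

## 1 Introduction

Much of the usefulness of BDDs [1] comes from canonicity, which lets an implementation compare two functions by comparing two pointers. Each new BDD variant has to establish this property again. WCFLOBDDs [6] combine the edge weights of weighted BDDs [4, 8] with the procedure calls of CFLOBDDs [5], so a proof for them must account for both features.

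The argument in [6] goes through decision trees. It unfolds a diagram into a tree, converts the tree into a weighted tree, and folds the weighted tree into a diagram. One must then show that the round trip returns the original diagram, a step that [6] only outlines.

In this paper, we replace the round trip by a stronger induction hypothesis. We allow the exits of a grouping to carry *functions of further variables* in place of terminal values. Evaluation at level $k+1$ then becomes *evaluation at level $k$, performed twice*. If it is a bijection at level $k$, it is a bijection at level $k+1$. Weights need to be normalized only in the base case and for the factor weight.

The paper has two contributions:

- We show that the zero-weight invariants of [6], as worded, allow two diagrams for one function, and we complete them (§3.2). The completion changes nothing for functions that are nowhere zero.
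- With the completed invariants, we prove existence and uniqueness for all functions, at all levels, over every semi-field (§3.3). The proof uses no outside results.

§2 reviews semi-field weights, and §3.1 reviews the data structure. §4 compares the proof with earlier ones, and §5 is a summary.

## 2 Background

**Semi-Field Weights.** Let $\mathcal D$ be a semi-field. We use only its multiplication: $\bar0$ annihilates, and the other elements form a group with identity $\bar1$. In particular, there are no zero divisors. Multiplication need not be commutative.

Fix a variable ordering, so that assignments are bit strings, and write $\|$ for concatenation. The constant-zero function is also written $\bar0$. For $h:\{0,1\}^n\to\mathcal D$, let $\mathrm{lead}(h)$ be the first non-zero value of $h$ in lexicographic order, with $\mathrm{lead}(\bar0)=\bar0$. Call $h$ *normalized* if $\mathrm{lead}(h)\in\{\bar0,\bar1\}$. Let $N_n$ be the set of normalized functions of $n$ variables. Thus $N_0=\{\bar0,\bar1\}$.

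**Lemma 2.1.** *Every $h$ has exactly one* factoring, *that is, an expression $h=c\cdot u$ in which $c\in\mathcal D$, $u$ is normalized, and $c=\bar0\Leftrightarrow u=\bar0$. In this expression, $c=\mathrm{lead}(h)$.*

*Proof.* In a factoring, either $c$ and $u$ are both $\bar0$, or $c\ne\bar0$ and $\mathrm{lead}(u)=\bar1$. In both cases $c=\mathrm{lead}(h)$. This forces $u=\bar0$ if $h=\bar0$, and $u=c^{-1}\cdot h$ otherwise. These choices do give a factoring. ∎

## 3 Weighted CFLOBDDs

### 3.1 Basic Structure

We write the diagrams of [6] as terms.

**Definition 3.1.** A level-$0$ *grouping* is either $\mathit{DontCare}(lw,rw)$, with one exit, or $\mathit{Fork}(lw,rw)$, with two exits, where $lw,rw\in\mathcal D$. A level-$(k+1)$ grouping is a term
$$g=(A;\ (B_1,r_1),\dots,(B_p,r_p)).$$
The *A-connection* $A$ is a level-$k$ grouping with $p$ exits. Each *B-connection* $B_j$ is a level-$k$ grouping, and its *return tuple* $r_j$ has one entry for each exit of $B_j$. The entries that occur in $r_1,\dots,r_p$ are $1,\dots,m$ for some $m$, and these are the exits of $g$.

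A *mock-WCFLOBDD* is a triple $C=\langle f,G,V\rangle$ consisting of a *factor weight* $f\in\mathcal D$, a grouping $G$, and a tuple $V$ with one *terminal value* for each exit of $G$.

Two invariants of [6] are built into this notation. Invariant 1 says that exit $j$ of $A$ returns to middle vertex $j$. Invariant 3 says that equal groupings are stored only once, so the groupings of a diagram are the distinct subterms of $G$. Hence diagrams that have the same term are isomorphic.

*Function evaluation.* On an assignment $a\in\{0,1\}^{2^k}$, a level-$k$ grouping $g$ reaches an exit $\langle g\rangle(a)$ with a weight $[\![g]\!](a)$. At level $0$, input $0$ reaches the first exit with weight $lw$, and input $1$ reaches the last exit with weight $rw$. At higher levels, for $|a|=|b|$ and $j=\langle A\rangle(a)$,
$$\langle g\rangle(a\|b)=r_j[\langle B_j\rangle(b)],\qquad [\![g]\!](a\|b)=[\![A]\!](a)\cdot[\![B_j]\!](b).$$
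The function represented by $C$ is
$$[\![C]\!](a)=f\cdot[\![G]\!](a)\cdot V[\langle G\rangle(a)].$$

Every exit is reached by some assignment. This is clear at level $0$. To reach exit $r_j[t]$ at a higher level, inductively choose $a$ reaching exit $j$ of $A$ and $b$ reaching exit $t$ of $B_j$.

### 3.2 Structural Invariants

We keep the numbering of [6].

**Definition 3.2.** A *proto-WCFLOBDD* is a grouping that, together with every grouping inside it, satisfies the following conditions. Condition (I5) applies at level $0$, and the others apply at higher levels.

- **(I2a)** No $r_j$ has a repeated entry.
- **(I2b)** In $r_1\|\cdots\|r_p$, the exits make their first appearances in the order $1,2,\dots,m$.
- **(I4)** The pairs $(B_j,r_j)$ are distinct.
- **(I5)** The first non-zero weight among $lw,rw$, if there is one, is $\bar1$.
- **(I6)** For every $a$, with $j=\langle A\rangle(a)$, we have $[\![A]\!](a)=\bar0$ iff $[\![B_j]\!]$ is the zero function.

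A *WCFLOBDD* is a mock-WCFLOBDD $\langle f,G,V\rangle$ that satisfies the following conditions.

- **(I7)** For every $a$, we have $[\![G]\!](a)=\bar0$ iff $V[\langle G\rangle(a)]=\bar0$.
- **(I8)** $f=\bar0$ iff $V=[\bar0]$.
- **(I9)** $G$ is a proto-WCFLOBDD.
- **(I10)** The entries of $V$ are distinct members of $\{\bar0,\bar1\}$.

**Zero Weights.** Definition 3.2 departs from [6] only in its treatment of $\bar0$. There, invariants 6–8 are worded as one-way implications. Also, invariant 5 omits the pair $(\bar0,\bar0)$, although invariant 6 and the `ConstantZero` diagram of [6] call for all-zero groupings.¹

Under that literal wording, canonicity is false. For $s\in\{\bar0,\bar1\}$, let
$$G_s=\big(\mathit{Fork}(\bar1,\bar1);\ (\mathit{Fork}(\bar1,\bar0),[1,2]),\ (\mathit{DontCare}(\bar1,s),[2])\big).$$
The four paths have weights $\bar1,\bar0,\bar1,s$ and reach exits $1,2,2,2$. Every left weight is $\bar1$, no middle vertex is reached with weight $\bar0$, and every path of weight $\bar0$ reaches exit $2$. Both diagrams $\langle\bar1,G_s,[\bar1,\bar0]\rangle$ therefore meet the invariants as printed. Both represent $[\bar1,\bar0,\bar0,\bar0]$, yet they are not isomorphic.

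The equivalences (I6)–(I8) remove this freedom to choose weights that cannot affect the function. For a nowhere-zero function they impose nothing, because both sides of each are false. They also cannot be relaxed: by Theorem 3.3, every function already has a WCFLOBDD, so admitting any further diagram would destroy canonicity.

¹ Invariant 6 of [6] asks that all *edges* of $B_j$, rather than all *paths*, have weight $\bar0$. With either version of (I6) in force, the two properties agree, by induction on levels. If $[\![g]\!]=\bar0$, then every $[\![B_j]\!]=\bar0$, so the $B_j$ have only zero edges. Then $[\![A]\!]=\bar0$ by (I6), so $A$ has only zero edges too.

### 3.3 Canonicity

**Theorem 3.3.** *Let $\mathcal D$ be a semi-field, let $k\ge0$, and fix a variable ordering. Every function $h:\{0,1\}^{2^k}\to\mathcal D$ is represented by exactly one level-$k$ WCFLOBDD in the sense of Definition 3.2. In particular, any two such WCFLOBDDs for the same function are isomorphic.*

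*Intuition.* The B-connections play the same role for $A$ that the terminal values play for $G$: they say what happens after each exit. The next definition covers both situations.

**Definition 3.4.** A *call* is a pair $(g,u)$, where $g$ is a grouping and $u$ is a tuple of functions $\{0,1\}^n\to\mathcal D$, one for each exit of $g$. Its *value* is the function $g*u$ given by
$$(g*u)(a\|y)=[\![g]\!](a)\cdot u[\langle g\rangle(a)](y).$$
The call is *tight* if, for every $a$, we have $[\![g]\!](a)=\bar0$ iff $u[\langle g\rangle(a)]=\bar0$.

Let $P(k,n)$ be the set of tight calls $(g,u)$ in which $g$ is a level-$k$ proto-WCFLOBDD and the entries of $u$ are distinct members of $N_n$.

A call $(g,u)$ above level $0$ splits into smaller calls. Its *B-calls* are the pairs $(B_j,u\circ r_j)$, where $(u\circ r_j)[t]=u[r_j[t]]$. Its *A-call* is $(A,v)$, where $v$ lists the values of the B-calls. By associativity,
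$$g*u=A*v,\qquad\text{where } v[j]=B_j*(u\circ r_j). \tag{1}$$

**Lemma 3.5.** *For a call $(g,u)$ above level $0$, the following are equivalent: (i) the call is tight and (I6) holds at $g$; (ii) its A-call and all its B-calls are tight.*

*Proof.* Suppose that (I6) holds. For $j=\langle A\rangle(a)$, the product $[\![A]\!](a)\cdot[\![B_j]\!](b)$ is then $\bar0$ exactly when $[\![B_j]\!](b)$ is. Every $j$ is reached, so $(g,u)$ is tight iff all its B-calls are.

Suppose instead that the B-calls are tight. Then $v[j]=\bar0$ exactly when $[\![B_j]\!]=\bar0$, so (I6) holds iff the A-call is tight.

These two observations, in this order, give (i) ⇒ (ii). In the opposite order, they give (ii) ⇒ (i). ∎

**Proposition 3.6.** *For all $k,n\ge0$, the map $(g,u)\mapsto g*u$ is a bijection from $P(k,n)$ to $N_{2^k+n}$.*

*Proof.* We use induction on $k$, for all $n$ at once.

*Base case.* A level-$0$ call with distinct entries amounts to a quadruple $(lw,u_0,rw,u_1)$, where $u_x$ is the entry reached on input $x$. The grouping is a don't-care grouping if $u_0=u_1$, and a fork grouping otherwise. The value of the call has the two cofactors $lw\cdot u_0$ and $rw\cdot u_1$.

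The call is tight with normalized entries exactly when both of these products are factorings. By Lemma 2.1, each function $h$ of $1+n$ variables is therefore the value of exactly one such call. Its weights are the leads of the two cofactors of $h$, so (I5) holds iff $h$ is normalized.

*Induction step.* Let $S$ be the set of lists $(A;c_1,\dots,c_p)$ such that

- $A$ is a level-$k$ proto-WCFLOBDD with $p$ exits,
- $c_1,\dots,c_p$ are distinct members of $P(k,n)$, and
- $(A,v)$ is tight, where $v$ lists the values of $c_1,\dots,c_p$.

By Eq. (1), evaluation at level $k+1$ is the composite
$$P(k+1,n)\ \longrightarrow\ S\ \longrightarrow\ P(k,2^k+n)\ \longrightarrow\ N_{2^{k+1}+n}.$$
The first map lists the A-connection and the B-calls. The second replaces each $c_j$ by its value, and the third evaluates $(A,v)$. The second and third are bijections by the induction hypothesis, for $n$ and for $2^k+n$ respectively. It remains to check the first.

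When $u$ has distinct entries, (I2a) says exactly that each $u\circ r_j$ has distinct entries, and (I4) says exactly that the B-calls are distinct. Together with Lemma 3.5, this shows that the first map takes $P(k+1,n)$ into $S$.

Now take a member of $S$, with $c_j=(B_j,u_j)$. A preimage must have $u\circ r_j=u_j$ for all $j$. Because $u$ must have distinct entries, (I2b) leaves one candidate: $u$ is $u_1\|\cdots\|u_p$ with only the first occurrence of each entry kept, and $r_j$ lists the positions in $u$ of the entries of $u_j$. This candidate satisfies (I2b) by construction, and (I2a) and (I4) by the previous paragraph. By Lemma 3.5, it is tight and satisfies (I6). Hence it lies in $P(k+1,n)$, and the first map is a bijection. ∎

*Proof of Theorem 3.3.* Because $N_0=\{\bar0,\bar1\}$, invariants (I7), (I9), and (I10) say exactly that $(G,V)\in P(k,0)$. For such a call, $G*V$ is normalized, by Proposition 3.6. Moreover, $G*V=\bar0$ iff $V=[\bar0]$, because the call is tight and every exit is reached. Thus (I8) says exactly that
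$$[\![C]\!]=f\cdot(G*V)$$
is a factoring. By Lemma 2.1, $h$ has exactly one factoring. By Proposition 3.6, its normalized part is the value of exactly one $(G,V)\in P(k,0)$. ∎

*Example.* Over $\mathbb R$, the vector $[2,2,0,6]$ has the factoring $2\cdot[1,1,0,3]$. The halves of $[1,1,0,3]$ factor as $1\cdot[1,1]$ and $3\cdot[0,1]$, so $A=\mathit{Fork}(1,3)$. The B-calls with values $[1,1]$ and $[0,1]$ are $(\mathit{DontCare}(1,1),[1])$ and $(\mathit{Fork}(0,1),[0,1])$. Keeping first occurrences in $[1]\|[0,1]$ gives $V=[1,0]$, $r_1=[1]$, and $r_2=[2,1]$.

**Another Convention for Zero.** The construction in the appendix of [6] labels all-zero subtrees with $(\bar0,\bar1)$ instead of $(\bar0,\bar0)$. The proof accommodates that choice as well. Among the tight level-$0$ calls, replace $(\mathit{DontCare}(\bar0,\bar0),[\bar0])$ by $(\mathit{DontCare}(\bar0,\bar1),[\bar0])$. Above level $0$, define tightness by condition (ii) of Lemma 3.5. In place of (I6)–(I8), require that $(G,V)$ be tight and that $f=\bar0$ iff $G*V=\bar0$. The base case changes only in its representative of the zero function, and the induction step uses the new definition in place of Lemma 3.5.

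**Comparison with CFLOBDDs.** Erase the weights, drop tightness, and let $N_n$ contain all functions from $\{0,1\}^n$ to a set of terminal values. The base case of Proposition 3.6 then says that a function amounts to its pair of cofactors. The induction step is the same, without Lemma 3.5. This proves the canonicity theorem for CFLOBDDs [5, Thm. 4.3].

## 4 Related Work

The data structure and the canonicity theorem are due to Sistla, Chaudhuri, and Reps [6], whose argument follows their proof for CFLOBDDs [5, §4.2 and App. C]. Their folding construction already labels the leaves of an upper half-tree with lower sub-diagrams, and numbers exits by first occurrence. The inverse of our bijection is essentially that construction, expressed on functions. What we add is Proposition 3.6, whose induction step is reversible. It replaces their three proof obligations, both intermediate trees, and the comparison of a diagram with its refolding.

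Proving canonicity by induction on cofactors goes back to Bryant [1]. Lemma 2.1 and the base case are the usual normalization for edge-weighted diagrams [4, 8]. Splitting on a block of variables, with assignments grouped by the residual functions that they leave, underlies Darwiche's canonicity theorem for Sentential Decision Diagrams [3]. Our induction step is close to that idea. Zhi and Reps [9] relate CFLOBDD groupings to residual functions in order to bound their number, and take canonicity as known.

Myhill–Nerode-style arguments establish canonicity for two recent unweighted structures, TIDDs [7] and Tree Decision Diagrams [2]. Both process the two parts of an assignment independently. In a WCFLOBDD, the grouping that reads the second half depends on the first half, so those theorems do not apply directly.

## 5 Conclusion

We proved that WCFLOBDDs, with the zero-weight invariants completed as in Definition 3.2, represent every semi-field-valued function uniquely for a fixed variable ordering. Once exits may carry functions, a level-$0$ grouping records the factorings of two cofactors, and each higher level applies the previous level's bijection twice.
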